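\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\newcommand{\calA}{\mathcal{A}}

\title{A Short Convergence Proof for the Unified Primal Dual Active Set
Algorithm in Nonconvex Sparse Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the global convergence theorem of Huang,
Jiao, Jin, Liu, Lu and Yang for their primal dual active set algorithm with
continuation. We follow one quantity, the maximum-norm distance between the target
and the sum of the primal and dual variables, and show that it never exceeds the
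current threshold. A single elementary lemma starts the induction, carries it
through each step, and gives the final error bound. The induction is the same for
the $\ell^0$, bridge, capped-$\ell^1$, smoothly clipped absolute deviation and
minimax concave penalties. It gives the original conclusion under a weaker
restricted isometry condition and for a wider range of continuation factors. A small
modification proves convergence when the restricted isometry constant is below an
absolute constant.
\end{abstract}

\section{Introduction}\label{sec:intro}

In this paper, we simplify the convergence analysis of a primal dual active set
(PDAS) method for nonconvex sparse recovery. The task is to find a vector
$x^\dag\in\mathbb{R}^p$ with $T\geq1$ nonzero entries from the data
\begin{equation}\label{eqn:data}
  y=\Psi x^\dag,
\end{equation}
where $\Psi\in\mathbb{R}^{n\times p}$ has unit columns and typically $n\ll p$. A
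common approach is the penalized problem
\begin{equation}\label{eqn:model}
  \min_{x\in\mathbb{R}^p}\ \tfrac12\|\Psi x-y\|^2+\sum_{i=1}^p\rho_{\lambda,\tau}(x_i).
\end{equation}
Here $\|\cdot\|$ is the Euclidean norm, and the penalty $\rho_{\lambda,\tau}$ has a
regularization parameter $\lambda>0$ and a concavity parameter $\tau$.

Huang et al.\ \cite{HJJLLY} proposed a unified PDAS algorithm with continuation
(UPDASC) for \eqref{eqn:model}. It covers five penalties: $\ell^0$, bridge,
capped-$\ell^1$, smoothly clipped absolute deviation (SCAD) and the minimax concave
penalty (MCP). Their main result \cite[Theorem 4.1]{HJJLLY} says that, under a
restricted isometry property (RIP), the algorithm is well-defined and its solution
path converges to $x^\dag$, with an explicit error bound. This is the theorem that
we reprove.

\subsection{Literature overview on the convergence of continuation methods}

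Two lines of work are relevant here.

First, for PDAS methods with continuation, global convergence was proved for the
lasso in \cite{FJL,SNAP} and for the $\ell^0$ penalty in \cite{JJL15}. The bound
$1/(2\sqrt T+1)$ on the RIP constant that we use below already appears in
\cite{JJL15}. The proofs in \cite{JJL15} and \cite[Appendix A.6]{HJJLLY}, which are
the closest ones we know, follow the evolution of the active set. They express the
iterate through the inverse of a Gram submatrix, and estimate the active, the missed
and the irrelevant coordinates separately. From this they deduce that the active set
contains a growing family of level sets of $|x^\dag|$. In \cite{HJJLLY}, the last
step takes three calculations, according to the penalty. More recently, a
thresholding method with a least-squares step and a descent check was studied in
\cite{WDY} for the $\ell_{1-2}$ penalty, with convergence to a critical point.

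Second, for first-order thresholding methods with continuation, one can show by
induction that the error is at most a multiple of the threshold. This was done under
mutual coherence by Jiao, Jin and Lu \cite{JJL17}, and under the RIP by Yang et al.\
\cite{YZJZZ}, who also bound the number of false indices by a counting argument. Hu,
Hu and Yang \cite{HHY} treat several nonconvex penalties together through a bound on
the amount of shrinkage. These results concern explicit coordinatewise updates, and
do not cover the linear system solved in each PDAS step.

We take the idea of comparing the error with the threshold from the second line of
work, above all from \cite{JJL17}. The use of the matrix $I-\Psi^t\Psi$ to control a
least-squares step is familiar from Foucart's analysis of hard thresholding pursuit
\cite{Foucart}.

\subsection{Contributions}

This work makes two contributions.

First, we give a short and self-contained proof of \cite[Theorem 4.1]{HJJLLY}, in a
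slightly stronger form; see Theorem \ref{thm:main}. Let $d=\Psi^t(y-\Psi x)$ be the
dual variable and $\theta$ the current threshold. Our induction hypothesis is the
single inequality $\|x+d-x^\dag\|_\infty\leq\theta$. The key observation is that
after a PDAS step, \emph{every coordinate has a small primal error or a small dual
variable}, and that the RIP turns either alternative into the same estimate
(Lemma \ref{lem:key}). This removes the level sets, the estimates of inverse and
off-diagonal Gram blocks, and the separate calculations for the different penalties.

Second, we show that the argument extends to the condition $\delta_{3T}<1/5$, whose
right-hand side does not decay with $T$; see Theorem \ref{thm:const}. A guarantee of
this type was asked for in \cite[Remark 4.2]{HJJLLY}. The proof of
Theorem \ref{thm:main} does not depend on this extension.

\subsection{Organization of the paper}

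Section \ref{sec:setting} recalls the algorithm and records what we need about the
penalties. Section \ref{sec:cons} states the results and compares them with
\cite{HJJLLY}. Both theorems are proved in the appendix, without appeal to any
external result.

\section{Problem formulation}\label{sec:setting}

We write $\calA^\dag=\supp x^\dag$, so that $T=|\calA^\dag|$, and
$|x^\dag|_{\min}=\min_{i\in\calA^\dag}|x_i^\dag|$. For an index set $\calA$, the
symbols $x_\calA$ and $\Psi_\calA$ denote the corresponding entries of $x$ and
columns of $\Psi$. With any $x\in\mathbb{R}^p$ we associate
\[
  d=\Psi^t(y-\Psi x)\quad\mbox{and}\quad z=x+d.
\]
The vectors associated with $x^+$ are written $d^+$ and $z^+$.

\subsection{Nonconvex penalties}

A penalty enters the algorithm only through a threshold $\theta_\lambda$ and an
approximate dual variable $v$, called $T^*$ and $p_{\calA_k}$ in \cite{HJJLLY}.
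Table \ref{tab:pen} lists them, together with the constant $C_\lambda$ of the error
bound.

\begin{table}[ht]
\centering
\caption{The data of the algorithm in \cite{HJJLLY}, with
$t^*=(2\lambda(1-\tau))^{1/(2-\tau)}$. The entry $v_i$ is needed only when
$|z_i|>\theta_\lambda$, and it is zero in all cases not listed.}\label{tab:pen}
\smallskip
\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lccll}
\hline
penalty & $\theta_\lambda$ & $C_\lambda$ & $v_i$ & if\\
\hline
$\ell^0$ & $\sqrt{2\lambda}$ & $0$ & $0$ & \\
bridge, $0<\tau<1$ & $(2-\tau)C_\lambda$ & $\lambda(t^*)^{\tau-1}$
  & $\lambda\tau|x_i|^\tau/x_i$ & $|x_i|\geq t^*$\\
capped-$\ell^1$, $\tau>\frac12$ & $\lambda$ & $\lambda$
  & $\lambda\sgn z_i$ & $|z_i|<\lambda(\tau+\frac12)$\\
SCAD, $\tau>2$ & $\lambda$ & $\frac{\tau}{\tau-1}\lambda$
  & $\lambda\sgn z_i$ & $|z_i|\leq2\lambda$\\
 & & & $\frac{\lambda\tau\sgn z_i-x_i}{\tau-1}$
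  & $2\lambda<|z_i|<\lambda\tau$, $x_id_i\geq0$\\
MCP, $\tau>1$ & $\lambda$ & $\lambda$
  & $\frac{\lambda\tau\sgn z_i-x_i}{\tau}$ & $|z_i|<\lambda\tau$, $x_id_i\geq0$\\
\hline
\end{tabular}
\end{table}

We use two features of the table. The first is that $\theta_\lambda$ is proportional
to $\lambda^\alpha$, where $\alpha=1/2$ for $\ell^0$, $\alpha=1/(2-\tau)$ for the
bridge penalty, and $\alpha=1$ otherwise. The second is
\begin{equation}\label{eqn:bound}
  |v_i|\leq C_\lambda\leq 2\theta_\lambda.
\end{equation}
The right inequality is clear, since $\tau/(\tau-1)<2$ for SCAD. The left one, also
noted in \cite{HJJLLY}, holds for the bridge penalty because $t^{\tau-1}$ decreases
in $t$. In the last two rows, $x_id_i\geq0$ places $x_i$ between $0$ and $z_i$, so
that $|\lambda\tau\sgn z_i-x_i|\leq\lambda\tau$. The other rows are immediate.

\subsection{PDAS algorithm and continuation strategy}

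A \emph{PDAS step} with parameter $\lambda$ maps $x$ to $x^+$ as follows. Form the
active set
\[
  \calA=\{i:|z_i|>\theta_\lambda\},
\]
compute $v_\calA$ from Table \ref{tab:pen}, and determine $x^+$ by
\begin{equation}\label{eqn:step}
  x_i^+=0\quad(i\notin\calA),\qquad d_i^+=v_i\quad(i\in\calA).
\end{equation}
This amounts to solving $\Psi_\calA^t\Psi_\calA x^+_\calA=\Psi_\calA^ty-v_\calA$. The
step is \emph{well-defined} if the columns of $\Psi_\calA$ are linearly independent.
If $\calA$ is empty, then $x^+=0$.

UPDASC takes a factor $\gamma\in(0,1)$ and an integer $K\geq1$. It uses the
parameters $\lambda_s=\gamma^s\lambda_0$ and the thresholds
$\theta_s:=\theta_{\lambda_s}$, where $\lambda_0$ is chosen so that
\begin{equation}\label{eqn:theta}
  \theta_0=\|\Psi^ty\|_\infty;\qquad\mbox{thus}\quad
  \theta_{s}=\gamma^{\alpha s}\|\Psi^ty\|_\infty.
\end{equation}
It sets $x_{\lambda_0}=0$. At stage $s=1,2,\dots$, it starts from
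$x_{\lambda_{s-1}}$ and performs PDAS steps with parameter $\lambda_s$, until the
active set repeats or $K$ steps have been taken. The last iterate is
$x_{\lambda_s}$. We use only that each stage has a finite, positive number of
steps.\footnote{These are Algorithms 1 and 2 of \cite{HJJLLY}. The sign of $d$ is
the one used in the text and proofs of that paper; it is misprinted in the display
of Algorithm 1. We omit the optional stopping test of Algorithm 2, which only
truncates the path.}

\section{Consistency of UPDASC}\label{sec:cons}

The RIP constant $\delta_k$ of $\Psi$ \cite{CT} is the least number such that
$\bigl|\|\Psi u\|^2-\|u\|^2\bigr|\leq\delta_k\|u\|^2$ for all $u$ with at most $k$
nonzero entries. One assumption serves all five penalties.

\begin{assumption}\label{ass:rip}
The constant $\delta=\delta_{T+1}$ satisfies $\delta<1/(2\sqrt T+1)$. Hence
\[
  q:=\frac{2\sqrt T\,\delta}{1-\delta}<1.
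\]
\end{assumption}

We can now state the main result, which is proved in Appendix \ref{app:main}.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:rip} hold, and let $\gamma\in(0,1)$ satisfy
$\gamma^\alpha\geq q$. Then, for each penalty in Table \ref{tab:pen}, every step of
UPDASC is well-defined, every active set is contained in $\calA^\dag$, and
\begin{equation}\label{eqn:error}
  \|x_{\lambda_s}-x^\dag\|\leq\frac{\sqrt T\,C_{\lambda_s}}{1-\delta}
\end{equation}
for all $s\geq1$ with $2\theta_s<|x^\dag|_{\min}$, that is, with
\begin{equation}\label{eqn:index}
  s>\frac1\alpha\log_{1/\gamma}\frac{2\|\Psi^ty\|_\infty}{|x^\dag|_{\min}}.
\end{equation}
\end{theorem}

In particular $x_{\lambda_s}\to x^\dag$, and for the $\ell^0$ penalty the target is
reached after finitely many stages.

\begin{remark}
Theorem \ref{thm:main} contains \cite[Theorem 4.1]{HJJLLY}, as the following
comparison shows.
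\begin{itemize}
\item[(i)] The hypothesis there can be written as $\delta\leq1/(a\sqrt T+1)$, with
$a=\sqrt5$ for capped-$\ell^1$ and MCP, $a=\sqrt8$ for SCAD, and
$a=\sqrt{4+(2-\tau)^{-2}}$ for the bridge penalty. No separate bound is listed for
$\ell^0$, which is the case $\tau=0$ of the bridge penalty. In all cases $a>2$, so
Assumption \ref{ass:rip} follows.
\item[(ii)] The range of $\gamma$ there is $(1+\kappa)/2<\gamma<1$, where
$\kappa=aq/2\leq1$. Any such $\gamma$ satisfies
$\gamma^\alpha\geq\gamma>\kappa\geq q$.
\item[(iii)] The bound \eqref{eqn:error} is identical. The condition
$2\theta_s<|x^\dag|_{\min}$ is the one obtained in the proof there, and abbreviated
in the statement as $s\geq\mathcal{O}(\log_{1/\gamma}(\lambda_0/|x^\dag|_{\min}))$.
\end{itemize}
\end{remark}

The factor $\sqrt T$ in Assumption \ref{ass:rip} serves to keep every false index
out of the active set. It can be dropped if fewer than $T$ false indices are
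tolerated. The proof of the next result is in Appendix \ref{app:const}.

\begin{theorem}\label{thm:const}
Let $\delta_{3T}<1/5$, and let $\gamma\in(0,1)$ satisfy
$\gamma^\alpha\geq4\delta_{3T}/(1-\delta_{3T})$. Then, for each penalty in
Table \ref{tab:pen}, every step of UPDASC is well-defined, every active set has fewer
than $T$ indices outside $\calA^\dag$, and
\[
  \|x_{\lambda_s}-x^\dag\|\leq\frac{\sqrt{2T}\,C_{\lambda_s}}{1-\delta_{3T}}
\]
for all $s\geq1$ with $(1+\sqrt T)\theta_s<|x^\dag|_{\min}$.
\end{theorem}

\section{Conclusions}

We have derived the global convergence of UPDASC from one implication: if $x+d$ is
within the threshold of the target, then after a PDAS step it is within a fixed
fraction of the threshold. Lowering the threshold no faster than this fraction
preserves the hypothesis. The values $v_i$ matter only through \eqref{eqn:bound}, so
the proof applies to any other rule for $v$ obeying that bound. Like
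\cite[Theorem 4.1]{HJJLLY}, our results concern exact data. We have not addressed
noisy data or restricted eigenvalue conditions.

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

By \eqref{eqn:data}, we have $z-x^\dag=(I-\Psi^t\Psi)(x-x^\dag)$ for every $x$. By
the definition of $\delta_k$, the symmetric matrix $I-\Psi_U^t\Psi_U$ has norm at
most $\delta_k$ when $|U|\leq k$. Hence
\begin{equation}\label{eqn:rip}
  \|(z-x^\dag)_U\|\leq\delta_k\|x-x^\dag\|
  \quad\mbox{whenever } \supp(x-x^\dag)\subseteq U \mbox{ and } |U|\leq k.
\end{equation}

\begin{lemma}\label{lem:key}
Let $\delta=\delta_{T+1}<1$ and $\supp x\subseteq\calA^\dag$. Suppose that each
$i\in\calA^\dag$ satisfies $|x_i-x_i^\dag|\leq b$ or $|d_i|\leq b$. Then
\[
  \|x-x^\dag\|\leq\frac{\sqrt T\,b}{1-\delta}
  \quad\mbox{and}\quad
  \|z-x^\dag\|_\infty\leq\frac{\delta\sqrt T\,b}{1-\delta}.
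\]
\end{lemma}

\begin{proof}
Since $x_i-x_i^\dag=(z_i-x_i^\dag)-d_i$, either alternative gives
$|x_i-x_i^\dag|\leq b+|z_i-x_i^\dag|$. Taking norms over $\calA^\dag$ and using
\eqref{eqn:rip}, we get $\|x-x^\dag\|\leq\sqrt T\,b+\delta\|x-x^\dag\|$, which is the
first bound. The second follows from it by \eqref{eqn:rip} with
$U=\calA^\dag\cup\{j\}$, for each $j$.
\end{proof}

The theorem follows by applying the lemma with three values of $b$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We show by induction that every step of stage $s$ starts from a point $x$ with
\begin{equation}\label{eqn:inv}
  \|z-x^\dag\|_\infty\leq\theta_s.
\end{equation}
Note that $q\theta_s\leq\theta_{s+1}\leq\theta_s$ for all $s\geq0$, because
$\gamma^\alpha\geq q$.

\smallskip\noindent
(i) \emph{The start.} At $x=0$ we have $\|d\|_\infty=\theta_0$ by
\eqref{eqn:theta}. Lemma \ref{lem:key} with $b=\theta_0$ gives
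$\|z-x^\dag\|_\infty\leq q\theta_0/2\leq\theta_1$.

\smallskip\noindent
(ii) \emph{One step.} Assume \eqref{eqn:inv}. Outside $\calA^\dag$ it reads
$|z_i|\leq\theta_s$, so $\calA\subseteq\calA^\dag$. The step is therefore
well-defined, as $\delta<1$. By \eqref{eqn:step}, \eqref{eqn:bound} and
\eqref{eqn:inv},
\begin{align}
  |d_i^+|&=|v_i|\leq C_{\lambda_s}\leq2\theta_s
    &&\mbox{for } i\in\calA,\label{eqn:in}\\
  |x_i^+-x_i^\dag|&=|x_i^\dag|\leq|z_i|+\theta_s\leq2\theta_s
    &&\mbox{for } i\notin\calA.\label{eqn:out}
\end{align}
Lemma \ref{lem:key} with $b=2\theta_s$ gives
$\|z^+-x^\dag\|_\infty\leq q\theta_s\leq\theta_{s+1}$. Thus \eqref{eqn:inv} holds for
the next step, whether it belongs to stage $s$ or to stage $s+1$.

\smallskip\noindent
(iii) \emph{The error bound.} If $2\theta_s<|x^\dag|_{\min}$, then \eqref{eqn:out}
forces $\calA=\calA^\dag$ in every step of stage $s$. By \eqref{eqn:in},
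Lemma \ref{lem:key} then applies to $x^+$ with $b=C_{\lambda_s}$, and gives
\eqref{eqn:error}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:const}}\label{app:const}

We repeat the three steps with a different norm, and count the false indices as in
\cite{YZJZZ}.

\begin{proof}
In this proof $\delta=\delta_{3T}$. Call an index set \emph{admissible} if it
contains $\calA^\dag$ and has at most $2T$ elements. Let $N(x)$ be the maximum of
$\|(z-x^\dag)_V\|$ over all admissible $V$. The union of two admissible sets has at
most $3T$ elements. So by \eqref{eqn:rip}, $N(x)\leq\delta\|x-x^\dag\|$ whenever $x$
is supported in an admissible set. We show that every step of stage $s$ starts from
a point with $N(x)\leq\sqrt T\theta_s$.

\smallskip\noindent
(i) \emph{The start.} Since $\delta_{T+1}\leq\delta$, Lemma \ref{lem:key} at $x=0$
gives $\|x^\dag\|\leq\sqrt T\theta_0/(1-\delta)$. Hence
$N(0)\leq\delta\|x^\dag\|\leq\sqrt T\theta_1$.

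\smallskip\noindent
(ii) \emph{One step.} Assume $N(x)\leq\sqrt T\theta_s$. Each
$i\in\calA\setminus\calA^\dag$ has $|z_i-x_i^\dag|>\theta_s$, so there are fewer than
$T$ such indices. Thus $U=\calA\cup\calA^\dag$ is admissible and the step is
well-defined. By \eqref{eqn:step},
\begin{equation}\label{eqn:split}
  x_i^+-x_i^\dag=
  \begin{cases}
    (z_i^+-x_i^\dag)-v_i, & i\in\calA,\\
    (z_i-x_i^\dag)-z_i, & i\in U\setminus\calA.
  \end{cases}
\end{equation}
The last term in each line is at most $2\theta_s$ in absolute value. Taking norms
over $U$ yields
\[
  \|x^+-x^\dag\|\leq N(x^+)+N(x)+2\sqrt{2T}\,\theta_s
  \leq\delta\|x^+-x^\dag\|+4\sqrt T\theta_s.
\]
Hence $N(x^+)\leq4\delta\sqrt T\theta_s/(1-\delta)\leq\sqrt T\theta_{s+1}$, which
completes the induction.

\smallskip\noindent
(iii) \emph{The error bound.} Each $i\in\calA^\dag\setminus\calA$ satisfies
$|x_i^\dag|\leq|z_i|+N(x)\leq(1+\sqrt T)\theta_s$. Once this is less than
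$|x^\dag|_{\min}$, we have $U=\calA$. The first line of \eqref{eqn:split} then gives
$\|x^+-x^\dag\|\leq\delta\|x^+-x^\dag\|+\sqrt{2T}\,C_{\lambda_s}$, as required.
\end{proof}

\end{document}
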